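# Optimality of the Trace Norm for Guaranteed Rank Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a low-rank matrix from linear measurements is NP-hard, and a long line of work gives conditions under which it becomes tractable. We determine exactly how far several standard conditions can be weakened when every polynomial-time algorithm is allowed. Let $\kappa$ be the largest squared gain of the measurement operator on rank-one matrices, divided by its smallest squared gain on matrices of rank at most $tk$, where $t\ge2$. We show that trace-norm minimization recovers every rank-$k$ matrix if $\kappa\le t$. We then show that no polynomial-time algorithm does so under the promise $\kappa\le t+\epsilon$, unless 3-SAT with $n$ clauses can be solved in randomized time $2^{O(n^{0.95})}$.

The lower bound holds for noiseless measurements that determine the solution uniquely and stably. The same instances show that the trace norm is optimal under the spherical section property and under a general class of null space conditions. They also show that the null space property of the Schatten-$p$ quasi-norm, $p<1$, gives no efficient guarantee at all. Every result also holds for compressed sensing and $\ell_1$ minimization.

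## 1 Introduction

Our subject is the computational complexity of the affine rank minimization problem
$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b,\qquad X\in\mathbb R^{N_1\times N_2},\ b\in\mathbb R^d, \tag{ARMP}$$
where $\mathcal A$ is linear. We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$ and $\|X\|_*$ for their sum, the trace norm.

Recht, Fazel and Parrilo [RFP10] showed that ARMP is solved by trace-norm minimization when the restricted isometry property (RIP)
$$(1-\delta_r)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta_r)\|X\|_F^2\qquad(\operatorname{rank}X\le r) \tag{1}$$
holds with a small enough constant. Meka, Jain and Dhillon [MJD09] proved that singular value projection recovers rank-$k$ matrices when $\delta_{2k}<1/3$. Cai and Zhang [CZ14] later found the sharp constant $1/\sqrt2$ for the trace norm.

The two sides of (1) play different roles. The lower inequality makes the solution unique and stable. The upper inequality fails for many natural ensembles, including heavy-tailed ones. For sparse vectors, Lecué and Mendelson [LM17] showed that it can be replaced by a bound on the column norms. The corresponding quantities for matrices are
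$$\alpha_r=\min_{1\le\operatorname{rank}X\le r}\frac{\|\mathcal A(X)\|_2^2}{\|X\|_F^2},\qquad \beta=\max_{\operatorname{rank}X=1}\frac{\|\mathcal A(X)\|_2^2}{\|X\|_F^2},\qquad \kappa_r=\frac{\beta}{\alpha_r}.$$
Other guarantees involve only the null space. An example is the spherical section property: the trace norm succeeds if $\|H\|_*^2>4k\|H\|_F^2$ for all nonzero $H\in\ker\mathcal A$ [KT07, DF10, OMFH11].

All of these conditions ask for much more than uniqueness, which needs only $\alpha_{2k}>0$. Examples showing that a condition is sharp defeat one particular method, and leave open whether another method could do better. We show that under the conditions of the preceding paragraph, no efficient method can. We first sharpen the guarantee for the trace norm.

**Theorem 1.1.** *Let $r>k$, and suppose that $\kappa_r\le\kappa$ for a number $\kappa>1$ with*
$$\rho:=\frac{\sqrt{k(\kappa-1)}}{1+\sqrt{r-k}}<1 .$$
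*This holds in particular if $\kappa_r\le r/k$. Let $b=\mathcal A(X^*)+e$ with $\operatorname{rank}X^*\le k$ and $\|e\|_2\le\xi$. Then every minimizer $\hat X$ of $\|X\|_*$ subject to $\|\mathcal A(X)-b\|_2\le\xi$ satisfies*
$$\|\hat X-X^*\|_F\le\frac{2\sqrt2}{1-\rho}\sqrt{\frac{\kappa}{\kappa-1}}\;\frac{\xi}{\sqrt{\alpha_r}}.$$

Our lower bound rests on a worst-case assumption.

**Hypothesis (H).** *No randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{O(n^{0.95})}$.*

This follows from the randomized exponential time hypothesis by the sparsification lemma [IPZ01]. It asks for considerably less. For instance, it would survive an algorithm running in time $2^{n/\mathrm{polylog}\,n}$.

**Theorem 1.2 (Main).** *Assume (H) and fix $\epsilon\in(0,1)$. No randomized polynomial-time algorithm, given $k$, a rational $\mathcal A$ and $b=\mathcal A(X^*)$, finds $\hat X$ with $\|\hat X-X^*\|_F\le\|X^*\|_F/4$ with probability $2/3$. This remains true when $X^*$ is promised to be a diagonal $0/1$ matrix of rank $k$, and $\mathcal A$ is promised to satisfy all of the following, for every $H\in\ker\mathcal A$.*

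*(a) $\beta\le1+\epsilon$, and $\alpha_r\ge k/r-\epsilon$ for every $r\ge2k$.*

*(b) $\|H\|_*^2\ge(4-\epsilon)\,k\,\|H\|_F^2$.*

*(c) $\sum_{i\le j}\sigma_i(H)\le\big(\tfrac12\min(j/k,1)+\epsilon\sqrt{j/k}\,\big)\|H\|_*$ for every $j$.*

*(d) $\sum_{i\le k}\sigma_i(H)^p\le\epsilon\sum_{i>k}\sigma_i(H)^p$ for every $0<p\le1-\epsilon$.*

*The same statement holds for $k$-sparse vectors.*

Part (c) settles a whole family of null space conditions at once.

**Corollary 1.3.** *Let $\varphi$ be concave on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(u)\ge c\sqrt u$ for some $c>0$. Consider the operators for which $\sum_{i\le j}\sigma_i(H)\le\varphi(j/k)\|H\|_*$ for all $j$ and all $H\in\ker\mathcal A$. If $\varphi(1)<1/2$, trace-norm minimization recovers every rank-$k$ matrix from each such operator. If $\varphi(1)>1/2$ and (H) holds, no polynomial-time algorithm does.*

These results add to earlier work in three ways.

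1. **The threshold is exact.** For every $t\ge2$, the limit of polynomial-time recovery is $\kappa_{tk}=t$. Taking $t=2$, the constant $1/3$ of [MJD09] is precisely the limit for $\delta_{2k}$ when the upper inequality in (1) is imposed only at rank one.
2. **The hard instances are noiseless and well posed.** They have one solution of rank $k$, and exhaustive search would find it stably.
3. **Non-convex surrogates do not help.** The Schatten-$p$ null space property guarantees that $X^*$ is the global minimizer of the Schatten-$p$ quasi-norm [YS16]. By part (d), that minimizer is hard to find even when the property holds with an arbitrarily small constant.

Theorem 1.2 makes no claim about the two-sided property (1), because we do not bound the gain of the hard operators at rank $2k$ by a constant.

Section 2 introduces the operators behind the lower bound. Section 3 derives the results above from their existence, and Section 4 constructs them. Related work is discussed in Section 5.

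## 2 Isolating Operators

We would like an operator that vanishes at $X^*$ and behaves like an isometry on low-rank matrices orthogonal to $X^*$. This is easy to write down if $X^*$ is known. The difficulty is to build it without knowing $X^*$.

**Definition 2.1.** A linear map $\mathcal B$ on $N\times N$ matrices *$\eta$-isolates* an orthogonal projector $X^*$ of rank $k$ if $\mathcal B(X^*)=0$, if $\|\mathcal B(X)\|_2^2\le(1+\eta)\|X\|_F^2$ for all $X$ of rank one, and if for all $X$,
$$\|\mathcal B(X)\|_2^2\ \ge\ \|X\|_F^2-\frac{\langle X,X^*\rangle^2}{k}-\eta\Big(\|X\|_F^2+\frac{\|X\|_*^2}{k}\Big). \tag{2}$$

**Theorem 2.2.** *Given a 3-CNF formula with $n$ clauses, one can compute in time $2^{O(n^{14/15}\log n)}$ an integer $k=n^{\Theta(1)}$ and a rational map $\mathcal B$ with the following property. If the formula has exactly one satisfying assignment, then $\mathcal B$ $\eta$-isolates a diagonal $0/1$ matrix $X^*$ of rank $k$, with $\eta=O(k^{-1/32})$. The assignment can be computed from any $\hat X$ with $\|\hat X-X^*\|_F\le\|X^*\|_F/4$, in time polynomial in the sizes of $\mathcal B$ and $\hat X$.*

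One further measurement turns $\mathcal B$ into an instance of ARMP. Fix a small constant $\eta$. For large $k$ there is a rational $\tau$ with $1/(\eta k)\le\tau^2\le\eta$, and we set
$$\mathcal A(X)=\big(\mathcal B(X),\ \tau\operatorname{tr}X\big),\qquad b=(0,\ \tau k). \tag{3}$$
Then $b=\mathcal A(X^*)$ exactly, although $b$ does not depend on the satisfying assignment.

## 3 Analysis of the Recovery Thresholds

We begin with a lemma that bounds the leading part of a matrix by its tail. The proof uses Maurey's sampling argument, as in [Oli16, LM17]. The gain comes from sampling only the tail and weighting the leading part separately.

**Lemma 3.1.** *Under the assumptions of Theorem 1.1, scale $\mathcal A$ so that $\alpha_r=1$. Write $H=H_1+H_2$, where $H_1$ consists of the top $k$ terms of a singular value decomposition of $H$. Then*
$$\|H_1\|_F\le\frac{\rho}{\sqrt k}\|H_2\|_*+\sqrt{\frac\kappa{\kappa-1}}\,\|\mathcal A(H)\|_2 .$$

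*Proof.* The case $H_2=0$ is immediate, so assume $\|H_2\|_*=1$. Put $q=r-k$, $\lambda=q+\sqrt q$ and $a=\|\mathcal A(H)\|_2$. Let $Z_1,\dots,Z_q$ be independent, each equal to the singular pair $u_iv_i^T$ with probability $\sigma_i(H)$, for $i>k$. Then $\mathbb EZ_j=H_2$, and $\|\mathcal A(H_2)\|_2\le\sqrt\kappa$.

The matrix $X=\lambda H_1+\sum_jZ_j$ has rank at most $r$. The $Z_j$ are orthogonal to $H_1$ and have nonnegative inner products with each other, so $\|X\|_F^2\ge\lambda^2\|H_1\|_F^2+q$. Since $\mathbb EX=\lambda H-\sqrt q\,H_2$,
$$\begin{aligned}
\lambda^2\|H_1\|_F^2+q&\le\mathbb E\|\mathcal A(X)\|_2^2\\
&=\|\lambda\mathcal A(H)-\sqrt q\,\mathcal A(H_2)\|_2^2+q\big(\mathbb E\|\mathcal A(Z_1)\|_2^2-\|\mathcal A(H_2)\|_2^2\big)\\
&\le\lambda^2a^2+2\lambda\sqrt{q\kappa}\,a+q\kappa .
\end{aligned}$$
Dividing by $\lambda^2=q(1+\sqrt q)^2$ gives
$$\|H_1\|_F^2\le a^2+\frac{2\sqrt\kappa\,a}{1+\sqrt q}+\frac{\kappa-1}{(1+\sqrt q)^2}\le\Big(\frac{\sqrt{\kappa-1}}{1+\sqrt q}+\sqrt{\frac\kappa{\kappa-1}}\,a\Big)^2.\qquad\square$$

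*Proof of Theorem 1.1.* Scale so that $\alpha_r=1$ and let $H=\hat X-X^*$, so that $\|\mathcal A(H)\|_2\le2\xi$. Mirsky's inequality [Mir60] states that $\|X^*+H\|_*\ge\sum_i|\sigma_i(X^*)-\sigma_i(H)|$. Therefore
$$\|X^*+H\|_*\ge\|X^*\|_*-\|H_1\|_*+\|H_2\|_*. \tag{4}$$
By optimality of $\hat X$, we get $\|H_2\|_*\le\|H_1\|_*\le\sqrt k\|H_1\|_F$. Lemma 3.1 now gives $(1-\rho)\|H_1\|_F\le2\xi\sqrt{\kappa/(\kappa-1)}$. Finally,
$$\|H_2\|_F^2\le\sigma_k(H)\|H_2\|_*\le\|H_1\|_*^2/k\le\|H_1\|_F^2,$$
so $\|H\|_F\le\sqrt2\|H_1\|_F$. $\square$

We next show that the instances (3) keep all the promises of the main theorem.

**Lemma 3.2.** *If $\mathcal B$ $\eta$-isolates $X^*$ and $\eta$ is small enough in terms of $\epsilon$, then the operator (3) satisfies (a)–(d) of Theorem 1.2.*

*Proof.* Assume $\eta\le1/32$.

(a) A rank-one matrix has $|\operatorname{tr}X|\le\|X\|_F$, so $\beta\le1+2\eta$. Let $t=r/k\ge2$. We may assume $t\le1/\epsilon$, since otherwise the bound on $\alpha_r$ is trivial.

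The matrix $X^*-I/t$ has $k$ singular values equal to $1-1/t$, and the others equal $1/t$. The squares of its top $r$ singular values therefore sum to at most $k(1-1/t)$. For $X$ of rank at most $r$, von Neumann's trace inequality gives
$$|\langle X,X^*\rangle|\le\sqrt{k(1-1/t)}\,\|X\|_F+|\operatorname{tr}X| .$$
Using $(u+v)^2\le u^2/(1-\eta)+v^2/\eta$, we obtain
$$\frac{\langle X,X^*\rangle^2}{k}\le\Big(1-\frac1t+2\eta\Big)\|X\|_F^2+\tau^2(\operatorname{tr}X)^2 .$$
Substituting this and $\|X\|_*^2\le r\|X\|_F^2$ into (2) yields $\alpha_r\ge1/t-(t+3)\eta$.

(b) Let $H\in\ker\mathcal A$ with $\|H\|_*=1$. Write $H=cX^*+E$ with $\langle E,X^*\rangle=0$. Since $\operatorname{tr}H=0$,
$$|c|\,k=|\langle H,X^*-I/2\rangle|\le1/2 .$$
By (2),
$$\|E\|_F^2=\|H\|_F^2-c^2k\le\eta\big(\|H\|_F^2+1/k\big).$$
Hence $(1-\eta)\|H\|_F^2\le(1/4+\eta)/k$, which proves (b). It also follows that $\|E\|_F^2\le2\eta/k$.

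(c) The sum of the top $j$ singular values is a norm. Thus
$$\sum_{i\le j}\sigma_i(H)\le|c|\min(j,k)+\sqrt j\,\|E\|_F\le\tfrac12\min(j/k,1)+\sqrt{2\eta j/k}.$$

(d) Write $\sigma_i=\sigma_i(H)$. The last bound with $j=k$ gives $\sum_{i>k}\sigma_i\ge1/4$. By the Eckart–Young theorem, $\sum_{i>k}\sigma_i^2\le\|E\|_F^2\le2\eta/k$. Hölder's inequality then gives
$$\frac1{16}\le\Big(\sum_{i>k}\sigma_i\Big)^{2-p}\le\Big(\frac{2\eta}k\Big)^{1-p}\sum_{i>k}\sigma_i^p .$$
Since $\sum_{i\le k}\sigma_i^p\le k^{1-p}$, the ratio of the two sums in (d) is at most $16(2\eta)^{\epsilon}$. $\square$

*Proof of Theorem 1.2.* Suppose a recovery algorithm exists. Given a formula with $n$ clauses, add the constraint $Tx=c$ over $\mathbb F_2$, where $T$ is a random Toeplitz matrix with a random number of rows and $c$ is a random vector. This hash family is pairwise independent. By the argument of Valiant and Vazirani [VV86], a satisfiable formula becomes uniquely satisfiable with probability $\Omega(1/n)$.

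Fast polynomial multiplication computes $Tx$ by a circuit of size $n^{1+o(1)}$. Introducing a variable for each gate gives a 3-CNF formula with $n^{1+o(1)}$ clauses and does not change the number of solutions.

Apply Theorem 2.2, form the instance (3), and run the recovery algorithm, stopping it at its time bound. Decode an assignment and accept only if it satisfies the original formula. When the solution is unique, Lemma 3.2 shows that the promises hold, so we accept with probability at least $2/3$. Repeating $O(n)$ times decides 3-SAT in time $2^{n^{14/15+o(1)}}$, contradicting (H).

For vectors, restrict $\mathcal A$ to diagonal matrices. Properties (a)–(d) are inherited, with sparsity in place of rank. $\square$

*Proof of Corollary 1.3.* If $\varphi(1)<1/2$, then $\|H_1\|_*<\|H_2\|_*$ for every nonzero $H\in\ker\mathcal A$, and (4) gives recovery.

If $\varphi(1)>1/2$, choose $\theta>0$ with $(1-\theta)\varphi(1)=1/2$. A nonnegative concave function on $[0,\infty)$ satisfies $\varphi(u)\ge\varphi(1)\min(u,1)$. Hence $\varphi(u)\ge\frac12\min(u,1)+\theta c\sqrt u$, and Theorem 1.2(c) applies with any $\epsilon\le\theta c$. $\square$

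## 4 Constructing Isolating Operators

We now prove Theorem 2.2. Throughout, $n$ is large and the formula has exactly one satisfying assignment.

The plan is to encode that assignment by polynomials in three variables and to cover part of their domain by $k$ overlapping regions. There is one unknown for each candidate restriction of the polynomials to a region. The measurements ask that the candidates agree on the overlaps.

Let $h=\lceil5n^{1/3}\rceil$, and set
$$D=\lfloor h^{1/5}\rfloor,\qquad w=\lceil4h/D\rceil,\qquad M=D^4,\qquad k=D^{16}+1 .$$
Note that $Dw\ge4h$ and $w\ge4M$. Let $\mathbb F$ be a prime field with $kw<|\mathbb F|\le2kw$, and let $\omega$ generate its multiplicative group. We regard $[h]=\{1,\dots,h\}$ as a subset of $\mathbb F$.

Call a triple $F=(f,g,g')$ of polynomials *admissible* if $f$ has degree less than $h$ in each variable, and $g,g'$ have degree less than $3h$ in each variable.

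**Lemma 4.1.** *One can construct in polynomial time two polynomial identities for an admissible triple $F(X,Y,Z)$, with the following properties.*

1. *Exactly one admissible triple $F^*$ satisfies both, and the satisfying assignment can be read from it.*
2. *The first has degree less than $4h$ in $X$. Its restriction to a plane $X=\zeta$ depends only on the restriction of $F$ to that plane.*
3. *The second has the same properties with $Y$ in place of $X$.*

*Proof.* Replace the occurrences of each variable by fresh copies joined in a cycle of implications. There are now at most $3n$ variables, each occurring at most three times, and the solution is still unique.

Split the variables into $h$ groups of size at most $\lceil3n/h\rceil$. Assign the clauses greedily to $h$ groups, so that for each pair $(x,y)$, at most $h$ occurrences of variables from group $x$ lie in clauses from group $y$. A group $y$ is unavailable to a clause only if, for the group $x$ of one of its variables, the pair $(x,y)$ already holds at least $h-2$ occurrences. This excludes at most $9\lceil3n/h\rceil/(h-2)<h$ groups, so the procedure succeeds.

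Each occurrence can now be given its own cell $(x,y,z)\in[h]^3$, where $x$ is the group of its variable and $y$ is the group of its clause. For an array $a:[h]^3\to\mathbb F$, attach two constraints to each cell.

- $P_{xyz}$ equals $a(x,y,z)$ if the cell is unused. It equals $a(x,y,z)^2-a(x,y,z)$ if the cell holds the first occurrence of a variable. Otherwise it equals $a(x,y,z)$ minus the entry at that first occurrence.
- $Q_{xyz}$ is zero unless the cell holds the first occurrence in a clause. In that case it is the product of $1-(\text{literal})$ over the clause.

Both have degree at most three. The first depends only on the slice $a(x,\cdot,\cdot)$, and the second only on $a(\cdot,y,\cdot)$. Exactly one array makes all of them vanish.

Let $L_1,\dots,L_h$ be the Lagrange basis on $[h]$, and let $V(T)=\prod_{x\in[h]}(T-x)$. Define
$$P_f(X,Y,Z)=\sum_{x,y,z\in[h]}L_x(X)L_y(Y)L_z(Z)\,P_{xyz}\big(f(X,\cdot,\cdot)\big),$$
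and define $Q_f$ in the same way from $Q_{xyz}(f(\cdot,Y,\cdot))$. The two identities are
$$P_f=V(X)\,g,\qquad Q_f=V(Y)\,g'.$$

The polynomial $P_f$ has degree at most $4(h-1)$ in $X$ and less than $h$ in $Y$ and $Z$. It therefore vanishes on $[h]^3$ exactly when $V(X)$ divides it, and the quotient then obeys the degree bound for $g$. The same applies to $Q_f$. Thus $f$ must interpolate the unique valid array, and this determines $g$ and $g'$. Properties 2 and 3 follow from the formulas. $\square$

For $i\in[k]$, let $I_i=\{\omega^{(i-1)w+e}:0\le e<w\}$. These sets are disjoint. Let $\Omega_i\subset\mathbb F^3$ be the set of points with some coordinate in $I_i$. It is a union of $3w$ axis-parallel planes.

**Definition 4.2 (Labels).** A *label of block $i$* is a function $a:\Omega_i\to\mathbb F^3$ that is given on each of these planes by an admissible triple of bivariate polynomials, and that satisfies the first identity on the planes $X=\zeta$ and the second on the planes $Y=\zeta$, for all $\zeta\in I_i$.

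The $k$ restrictions of $F^*$ are the *true* labels, and all other labels are *false*. Labels of blocks $i$ and $j$ are *compatible* if they agree on $\Omega_i\cap\Omega_j$. In particular, distinct labels of one block are incompatible.

There are $N\le k|\mathbb F|^{O(wh^2)}=2^{O(n^{14/15}\log n)}$ labels, and they can be listed within the same time bound. We need three facts about them.

**Lemma 4.3.** *Let $a,a'$ be incompatible labels of blocks $i,j$, where $i=j$ is allowed. Then $a$ and $a'$ agree on $\Omega_i\cap\Omega_j\cap\Omega_l$ for fewer than $D$ indices $l$.*

*Proof.* Take a point where they differ. Some axis-parallel line through it lies both in a plane of $\Omega_i$ and in a plane of $\Omega_j$. On this line, a component of $a-a'$ is a nonzero polynomial of degree less than $3h$. Each index $l$ in question supplies the $w$ roots $I_l$, and $Dw\ge4h$. $\square$

**Lemma 4.4.** *Any $D$ distinct, pairwise compatible labels are true.*

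*Proof.* The labels lie in distinct blocks. Let $U$ be the union of their sets $I_i$, so that $|U|\ge4h$. By compatibility they define a single function on $U^3$. Each axis-parallel line of $U^3$ lies in a plane of one of the labels, so this function obeys the degree bounds along every such line. Interpolating one variable at a time shows that it coincides on $U^3$ with an admissible triple $F$.

On each of its planes, a label agrees with $F$ on a copy of $U\times U$, and hence on the whole plane. So $F$ satisfies the first identity on the planes $X=\zeta$ for all $\zeta\in U$. The identity has degree less than $|U|$ in $X$, so it holds identically. The same applies to the second identity, and thus $F=F^*$. $\square$

The third fact adapts the folded Wronskian argument of Guruswami and Kopparty [GK16] to vectors of polynomials. It is the reason for choosing each $I_i$ to be a geometric progression.

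**Lemma 4.5.** *Given $u\le w/2$ distinct labels of block $i$, there are at most $2Du$ indices $j$ for which two of them agree on $\Omega_i\cap\Omega_j$.*

*Proof.* List the axis-parallel lines in the planes of $\Omega_i$, and parametrize each by its free coordinate $T$. This identifies a label with a vector of polynomials in $T$ of degree less than $3h$. Let $W$ be the span of the differences of the given labels, and let $\nu=\dim W<u$. We may assume $\nu\ge1$. For each index $j$ in question, some nonzero member of $W$ vanishes on $I_j$.

Choose a basis $v_1,\dots,v_\nu$ of $W$ that minimizes the sum of the degrees $d_c=\deg v_c$. Let $\ell_c$ be the vector of coefficients of $T^{d_c}$ in $v_c$. By minimality, the vectors $\ell_c$ belonging to any one degree are linearly independent.

Form the matrix $R(T)$ whose $c$-th column stacks $v_c(T),v_c(\omega T),\dots,v_c(\omega^{\nu-1}T)$. The leading coefficient of this column is
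$$(1,\omega^{d_c},\dots,\omega^{(\nu-1)d_c})\otimes\ell_c .$$
Distinct degrees give distinct values $\omega^{d_c}$, and hence independent Vandermonde vectors. The $\nu$ leading coefficients are therefore independent. So some $\nu\times\nu$ minor of $R(T)$ is a nonzero polynomial, of degree less than $3h\nu$.

If a nonzero member of $W$ vanishes on $I_j$, the columns of $R(T)$ are dependent at each of the first $w-\nu+1\ge w/2$ points of $I_j$. These points are roots of the minor. The number of such $j$ is thus at most $6h\nu/w\le2Du$. $\square$

We can now define the measurements. The *consistency matrix* $B$ has one column for each label. It has a row $(\{i,j\},\pi)$ for each pair $i\ne j$ and each function $\pi$ on $\Omega_i\cap\Omega_j$ that is the restriction of a label of block $i$ or $j$.

A label $a$ of block $i$ *meets* the $k-1$ rows $(\{i,j\},a|_{\Omega_i\cap\Omega_j})$. Its entry in such a row is $D^{-8}$ if $i<j$ and $-D^{-8}$ if $i>j$. All other entries are zero.

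The columns of $B$ have unit norm. If $x^*\in\{0,1\}^N$ is the indicator of the true labels, then $Bx^*=0$. Two labels from different blocks meet at most one common row. Together with Lemma 4.3, this gives
$$\text{any two distinct labels meet fewer than } D \text{ common rows.} \tag{5}$$

### 4.1 Lower Isometry for the Consistency Matrix

By (5), the columns of $B$ have inner products of size at most $D/(k-1)$. This alone controls vectors with about $k/D$ nonzero entries. Reaching sparsity $k$ is the main step of the proof.

**Lemma 4.6.** *There is $\eta_0=O(D^{-1/2})$ such that every $k$-sparse $x\in\mathbb R^N$ satisfies*
$$\|Bx\|_2^2\ge(1-\eta_0)\|x\|_2^2-\langle x,x^*\rangle^2/k .$$

*Proof.* Let $S$ consist of the support of $x$ and the true labels, and let $s=|S|$, so that $k\le s\le2k$. Call a row *crowded* if more than $M$ labels of $S$ meet it. By (5), each label of $S$ meets at most $sD/M\le2k/D^3$ crowded rows.

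Form a graph on $S$ by joining two labels when they meet a common uncrowded row. We claim that only $O(k^2/D^3)$ edges have a false endpoint.

*Edges inside a block.* Let $e_1$ be their number. Give each such edge one color $(i,j)$, where $i$ is its block and its endpoints share an uncrowded row of the pair $\{i,j\}$. A label lies on fewer than $M$ edges of any one color.

Draw $M$ labels independently and uniformly from $S$. Let $Y$ count the pairs of draws that form an edge inside a block, so that $\mathbb EY=M(M-1)e_1/s^2$. Let $Z$ count the ways to choose two distinct such pairs with the same color.

Lemma 4.5, applied in each block, shows that at most $2DM$ colors occur. Since $y\le1+\binom y2$ for every positive integer $y$, we have $Y\le2DM+Z$.

Of two distinct pairs of draws, the second contains a draw that is absent from the first. Fixing all other draws determines the required color and one endpoint of the second edge. This leaves fewer than $M$ choices for the last draw. Hence $\mathbb EZ\le M^4\cdot M/s\le M$, because $s>M^4$. It follows that
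$$e_1\le\frac{(2D+1)s^2}{M-1}=O(k^2/D^3).$$

*Edges between blocks.* Let $e_2$ be the number of these that have a false endpoint. For $v\in S$, let $\Gamma(v)$ be the set of false neighbors of $v$ outside its own block.

By Lemma 4.4, $\Gamma(v)$ does not contain $D$ pairwise compatible labels. By Turán's theorem, it contains at least $|\Gamma(v)|^2/D-|\Gamma(v)|$ ordered incompatible pairs.

Conversely, fix an incompatible pair $a,a'$. If both lie in $\Gamma(v)$, then $v$ is compatible with both, so Lemma 4.3 confines $v$ to fewer than $D$ blocks. The label $a$ has fewer than $M$ neighbors in each block other than its own. Thus the pair lies in fewer than $DM$ of the sets $\Gamma(v)$.

Counting in both ways gives $\sum_v|\Gamma(v)|^2\le D(s^2DM+s^2)\le2D^6s^2$. By Cauchy–Schwarz,
$$e_2\le\sum_v|\Gamma(v)|\le\sqrt2\,D^3s^{3/2}=O(k^2/D^5).$$
This proves the claim.

*The Gram matrix.* Let $B'$ be the submatrix of $B$ with columns $S$ and with the uncrowded rows, and put $G=(k-1)B'^TB'$. Compare $G$ with the matrix
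$$G_0=(k-1)I+\operatorname{diag}(x^*)-x^*x^{*T},$$
indexed by $S$. The entries of $G-G_0$ are of three kinds.

- A diagonal entry has magnitude at most $2k/D^3$.
- The entry for two distinct true labels is zero unless their common row is crowded, in which case it is one. This happens for at most $2k^2/D^3$ ordered pairs.
- Any other entry has magnitude less than $D$, and is nonzero only on an edge with a false endpoint.

Bounding the off-diagonal part by its Frobenius norm, we find that the spectral norm of $G-G_0$ is at most
$$\frac{2k}{D^3}+\sqrt{\frac{2k^2}{D^3}+2D^2(e_1+e_2)}=O\big(k/\sqrt D\big).$$
Deleting rows can only decrease $\|Bx\|_2$. Therefore
$$\|Bx\|_2^2\ge\frac{x^TGx}{k-1}\ge\big(1-O(D^{-1/2})\big)\|x\|_2^2-\frac{\langle x,x^*\rangle^2}{k-1}.$$
Since $\langle x,x^*\rangle^2\le k\|x\|_2^2$, replacing the last denominator by $k$ costs at most $\|x\|_2^2/(k-1)$. $\square$

A second use of Maurey's argument removes the sparsity assumption.

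**Lemma 4.7.** *There is $\eta=O(D^{-1/2})$ such that every $x\in\mathbb R^N$ satisfies*
$$\|Bx\|_2^2\ge\|x\|_2^2-\frac{\langle x,x^*\rangle^2}{k}-\eta\Big(\|x\|_2^2+\frac{\|x\|_1^2}{k}\Big).$$

*Proof.* The quadratic form
$$\psi(x)=\|Bx\|_2^2-(1-\eta_0)\|x\|_2^2+\langle x,x^*\rangle^2/k$$
is nonnegative on $k$-sparse vectors. It is at most $\eta_0+1/k$ on each coordinate vector.

Assume $\|x\|_1=1$. Let $z_1,\dots,z_k$ be independent, each equal to the $a$-th coordinate vector times $\operatorname{sign}(x_a)$ with probability $|x_a|$. Then
$$0\le\mathbb E\,\psi(z_1+\dots+z_k)=k(k-1)\psi(x)+k\,\mathbb E\,\psi(z_1).$$
So $\psi(x)\ge-(\eta_0+1/k)/(k-1)$, and we may take $\eta=2(\eta_0+1/k)$. $\square$

*Proof of Theorem 2.2.* Let $X^*=\operatorname{diag}(x^*)$. For a matrix $X$ with diagonal $x$, let $\mathcal B(X)$ consist of $Bx$ together with all off-diagonal entries of $X$. This map is rational, can be computed in the stated time, and vanishes at $X^*$.

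Since $\|x\|_1\le\|X\|_*$, Lemma 4.7 gives (2) with $\eta=O(D^{-1/2})=O(k^{-1/32})$. By (5),
$$\|Bx\|_2^2\le\|x\|_2^2+\frac{D}{k-1}\|x\|_1^2 .$$
If $X$ has rank one, then $\|x\|_1\le\|X\|_F$, so $\|\mathcal B(X)\|_2^2\le(1+D^{-15})\|X\|_F^2$. Thus $\mathcal B$ $\eta$-isolates $X^*$.

To decode, let $\hat S$ be the set of labels $a$ with $\hat X_{aa}>1/2$. Since $\|\hat X-X^*\|_F^2\le k/16$, this set differs from the set of true labels in at most $k/4$ elements. A true label is compatible with at least $3k/4$ members of $\hat S$. By Lemma 4.4, a false label is compatible with fewer than $D$ true labels, and so with at most $k/4+D$ members of $\hat S$. This identifies the true labels. Interpolation then gives $F^*$ and the satisfying assignment. $\square$

## 5 Computational Issues and Related Work

Table 1 compares the known guarantees with the limits proved here.

| Promise on $\mathcal A$ | Earlier guarantee | Guarantee in this paper | Intractable under (H) |
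|---|---|---|---|
| $\kappa_{tk}\le\kappa$, $t\ge2$ | $\kappa$ up to about $t/4$, for vectors [LM17] | $\kappa\le t$ | every $\kappa>t$ |
| $\lVert H\rVert_*^2\ge ck\lVert H\rVert_F^2$ on $\ker\mathcal A$ | $c>4$ [OMFH11] | unchanged | every $c<4$ |
| Concave profile $\varphi$ of Corollary 1.3 | $\varphi(1)<1/2$ [OMFH11] | unchanged | $\varphi(1)>1/2$ |
| Schatten-$p$ null space property, $p<1$ | global minimizer is correct [YS16] | none | every positive constant |

*Table 1: Recovery guarantees for ARMP and their computational limits.*

Earlier lower bounds for sparse and low-rank problems fall into three groups.

- **Sparse approximation.** Finding the sparsest solution of a linear system is NP-hard [Nat95], and strong inapproximability results are known [FKT15]. Lin, Mirrokni and Woodruff [LMW26] show, under a small-set expansion hypothesis, that sparse least squares cannot be solved with sparsity $O(k\kappa^{1-\gamma})$, where $\kappa$ is the two-sided restricted condition number. Their matrices have full column rank, so recovery from exact measurements is trivial for them.
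- **Sparse regression.** Zhang, Wainwright and Jordan [ZWJ14] and Gupte, Vafa and Vaikuntanathan [GVV24] relate the difficulty of prediction to the restricted eigenvalue of the design. Buhai, Ding and Tiegel [BDT24] give evidence for a gap in sample complexity. These results concern noisy observations and do not locate a constant threshold for exact recovery.
- **Subspace distortion.** Bhattiprolu [Bha26] shows that the largest $\ell_2/\ell_1$ ratio in a subspace is hard to approximate within almost polynomial factors, under an assumption weaker than (H). A recovery lower bound needs different structure. The subspace must contain an exactly sparse vector, while every direction orthogonal to that vector is spread out.

Our construction borrows several ideas. Checking constraints by divisibility is standard in probabilistically checkable proofs [BS08]. Dense constraint systems of subexponential size were used for lower bounds by Aaronson, Impagliazzo and Moshkovitz [AIM14]. The count of edges between blocks follows the transitivity argument of Raz and Safra [RS97]. Columns indexed by polynomials appear in DeVore's sensing matrices [DeV07], which are analyzed through coherence. The step that takes us past coherence is the removal of crowded rows, combined with Lemma 4.5.

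### 5.1 Number of measurements

For sparse vectors, the hard instances need only $O_\epsilon(k\log N)$ measurements.

Fix a small constant $\eta$, and let $\Phi$ have $m$ rows of independent entries $\pm1/\sqrt m$, where $m$ is a perfect square. On a fixed subspace of dimension $k$, it preserves squared norms within $1\pm\eta$, except with probability at most $C_\eta^ke^{-c_\eta m}$ [BDDW08]. By a union bound, for $m=O_\eta(k\log N)$ this holds with high probability on the span of every set of $k$ columns of $B$.

The matrix $\Phi B$ then vanishes at $x^*$, has squared column norms at most $1+\eta$, and satisfies Lemma 4.6 with error $O(\eta)$. For vectors, the proofs of Lemmas 4.7 and 3.2 use nothing else.

## 6 Conclusion and Future Work

Much work on rank minimization has looked for algorithms that succeed under weaker assumptions than the trace norm. Under (H), there is no such algorithm for a restricted lower isometry bound with rank-one normalization, for the spherical section property, or for the null space conditions of Corollary 1.3. In each case recovery becomes intractable at the constant where the trace norm stops working, even without noise.

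The argument has three limitations that we would like to remove. First, the reduction takes subexponential time, so it does not prove NP-hardness. Second, the rank of the hard instances grows with their size, so the lower-order term in Theorem 1.1 is not matched at fixed rank. Third, crowded rows can be discarded when proving the lower inequality in (1) but not the upper one, so the two-sided property would need a different construction.
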